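\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide,bm}
\newcommand{\bM}{\mathbf M}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}\newcommand{\bY}{\mathbf Y}\newcommand{\bS}{\mathbf S}
\newcommand{\be}{\mathbf e}\newcommand{\Sg}{\bm\Sigma}\newcommand{\ep}{\varepsilon}
\newcommand{\rE}{\mathrm E}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}\newcommand{\CC}{\mathbb C}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}[1][]{\noindent\textsc{Proof#1}. }
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\begin{document}

\begin{center}
{\large On the Converse of the Limiting Spectral Theorem for a\\ Symmetrized Auto-Cross Covariance Matrix}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
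\end{center}

\begin{abstract}
Jin et al.\ (2014) and Bai and Wang (2015) obtained the limiting spectral distribution (LSD) $F_c$ of a symmetrized auto-cross covariance matrix of standard white noise, where $c$ is the limiting ratio of dimension to sample size. We ask how far whiteness can be relaxed, keeping independent Lindeberg innovations and covariances bounded above and below. For separable noise with deterministic volatility or a finite scalar moving average, the answer changes at $c=1/2$. If $c\ge1/2$, the limit $F_c$ at one lag forces asymptotic whiteness, up to a rescaling in time that the matrix cannot see. For every $c<1/2$, we construct non-white noise of both kinds whose LSD is exactly $F_c$, and the sharp bound on the variance of its normalized population spectrum is $c/4$. For serially independent noise with general time-varying covariances and any $c$, we give a necessary and sufficient condition for the limit $F_c$ to hold at both lags $\tau$ and $2\tau$.
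\end{abstract}

\section{Introduction}
Let $\mathbf R_t=\sum_{i=0}^q\bm\Lambda_i\mathbf F_{t-i}+\be_t$ be an $N$-dimensional dynamic factor model with $k$ factors, where $k$ and $q$ are fixed. These orders can be estimated by counting outlying eigenvalues of lagged covariance matrices of $\mathbf R_t$. The bulk of the eigenvalues is governed by the noise matrix
$$\bM_N(\tau)=\frac1{2T}\sum_{t=1}^T(\be_t\be_{t+\tau}^*+\be_{t+\tau}\be_t^*),$$
since replacing $\be_t$ by $\mathbf R_t$ is a perturbation of rank at most $2k(q+1)$. We write $F^{\mathbf A}$ for the empirical spectral distribution (ESD) of $\mathbf A$, and assume the following throughout.
\begin{description}
\item(a) The lag $\tau\ge1$ is fixed, and $N/T\to c\in(0,\infty)$ as $N\to\infty$.
\item(b) The vectors $\bm\ep_t=(\ep_{1t},\dots,\ep_{Nt})'$ have jointly independent real or complex components with mean zero and variance one. For all fixed $\eta,L>0$,
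$$\frac1{NT}\sum_{i=1}^N\sum_{-L\le t\le T+L}\rE\big(|\ep_{it}|^2I(|\ep_{it}|\ge\eta\sqrt N)\big)\to0 .$$
\end{description}
The next result is due to Jin et al.\ (2014) under $2+\delta$ moments, and to Bai and Wang (2015) in this form.

\begin{thm}\label{known}
If $\be_t=\bm\ep_t$, then $F^{\bM_N(\tau)}$ converges weakly a.s.\ to a compactly supported law $F_c$, whose Stieltjes transform satisfies
\begin{equation}\label{law}
(1-c^2m^2(z))(c+czm(z)-1)^2=1 .
\end{equation}
\end{thm}

With the moment condition reduced to (b), what remains to be questioned is the covariance structure. The noise is assumed to have identity covariance at all times and no serial correlation. Say that \emph{property $(P_\tau)$ holds} if $F^{\bM_N(\tau)}\to F_c$ weakly a.s. We study this property in three models:
\begin{description}
\item(V) $\be_t=\sigma_t\Sg^{1/2}\bm\ep_t$, where $K^{-1}\le\sigma_t\le K$.
\item(MA) $\be_t=\Sg^{1/2}\sum_{j=0}^p\varphi_j\bm\ep_{t-j}$, where $p$ and the real numbers $\varphi_j$, not all zero, are fixed. Put $f(\omega)=|\sum_j\varphi_je^{ij\omega}|^2$.
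\item(H) $\be_t=\Sg_t^{1/2}\bm\ep_t$, where $K^{-1}\bI\le\Sg_t\le K\bI$.
\end{description}
Here $\sigma_t$, $\Sg$ and $\Sg_t$ are non-random and may depend on $N$, while $K$ is an arbitrary constant. In the separable models (V) and (MA) we assume $K^{-1}\bI\le\Sg\le K\bI$ and fix the scale by $\tr\Sg=N$. The variance of the population spectrum is then
$$v_N=N^{-1}\tr(\Sg-\bI)^2 .$$
In these two models, Theorem \ref{known} has only trivial extensions when $c\ge1/2$.

\begin{thm}\label{rigid}
Let $c\ge1/2$. In model (V), $(P_\tau)$ holds if and only if
\begin{equation}\label{gauge}
v_N\to0\quad\text{and}\quad\frac1T\sum_{t=1}^T(\sigma_t\sigma_{t+\tau}-1)^2\to0 .
\end{equation}
In model (MA), $(P_\tau)$ holds if and only if $v_N\to0$ and $f\equiv1$.
\end{thm}

Nothing more can be said about $\sigma_t$, because $\bM_N(\tau)$ involves only the products $\sigma_t\sigma_{t+\tau}$. The restriction on $c$ is sharp.

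\begin{thm}\label{example}
Let $c<1/2$, $\tau\ge1$ and $\delta>0$. Each of the models (V) and (MA) contains an example that satisfies $(P_\tau)$ and has
$$\lim_{N\to\infty}v_N>c/4-\delta .$$
In these examples $\Sg$ is diagonal, and in model (V) the sequence $\sigma_t$ is periodic and does not depend on $N$. Conversely, in either model $(P_\tau)$ implies $\limsup v_N<c/4$.
\end{thm}

Thus the supremum of the values of $\lim v_N$ compatible with $(P_\tau)$ equals $c/4$ for $c<1/2$, and drops to zero at $c=1/2$. In the example for (V) all noise components are independent, and only their variances are unequal. For serially independent noise a second lag removes such examples, even without separability.

\begin{thm}\label{two}
In model (H), for any $c>0$ and $\tau\ge1$, the following are equivalent:
\begin{description}
\item(i) $(P_\tau)$ and $(P_{2\tau})$ hold;
\item(ii) $(P_s)$ holds for every $s\ge1$;
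\item(iii) $\displaystyle\frac1T\sum_{t=1}^T\Big(\frac1N\tr\Sg_t-1\Big)^2\to0$ and $\displaystyle\frac1N\tr\Big(\frac1T\sum_{t=1}^T\Sg_t-\bI\Big)^2\to0$.
\end{description}
\end{thm}

We do not characterize $(P_\tau)$ at a single lag in the non-separable model (H).

The direct problem of computing the LSD for non-white noise is well studied. See Zhang (2006) and Burda et al.\ (2010) for separable matrices, and Liu, Aue and Paul (2015) and Bhattacharjee and Bose (2016) for lagged covariances of linear processes. Identifiability has been considered by Hayase (2018) for other matrix models, and by Namdari, Aue and Paul (2025) from families of frequency-weighted covariance matrices. The closest converse theorems concern the classical laws. For independent standardized entries, the Lindeberg condition is necessary for the Mar\v cenko--Pastur law (Yaskov, 2016, who credits Girko), and Chin (2021) characterizes the variance profiles that give the semicircle law. We know of no earlier converse to Theorem \ref{known}.

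At lag zero the converse is easy in our models. Heterogeneity in time and heterogeneity across components both increase the variance of the LSD, so the ordinary sample covariance matrix does detect the examples of Theorem \ref{example}. At a positive lag the two effects can have opposite signs, and the issue is whether they can cancel in every moment. This resembles the failure of Cram\'er's theorem in free probability (Bercovici and Voiculescu, 1995), from which we borrow the idea of perturbing an inverse transform. The proof of Theorem \ref{rigid} is in the spirit of the indecomposability arguments of Bercovici and Wang (2008).

\section{Notation}
Let $\bC$ be the symmetric matrix of order $T+\tau$ with entries $\frac12I(|s-t|=\tau)$. Its ESD tends to the arcsine law $H_0$ on $[-1,1]$. Following Bai and Wang (2015), we write
\begin{equation}\label{form}
\bM_N(\tau)=T^{-1}\bY\bB\bY^*,
\end{equation}
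where $\bY$ has $n=T+O(1)$ columns $\mathbf y_t=\Sg_t^{1/2}\bm\ep_t$, and $\bB$ is real symmetric with bounded entries and bounded bandwidth. In model (H), $\bB=\bC$. In model (V), $\Sg_t=\Sg$ and $\bB=\mathbf D\bC\mathbf D$ with $\mathbf D=\mathrm{diag}(\sigma_t)$. In model (MA), $\Sg_t=\Sg$, and outside a bounded number of rows and columns $\bB$ is the Toeplitz matrix with symbol $g(\omega)=f(\omega)\cos\tau\omega$.

For $N\times N$ matrices, put $\ntr=N^{-1}\tr$ and $\|\mathbf A\|_2^2=\ntr\mathbf A\mathbf A^*$. The $d$-th moment of a law $\mu$ is $m_d(\mu)$. For a compactly supported law $\mu\ne\delta_0$ on $[0,\infty)$, let
$$W_\mu(\zeta)=\int\frac{x}{\zeta-x}\,d\mu(x),$$
and let $V_\mu(w)\sim m_1(\mu)/w$ be its inverse function, defined for small $w\ne0$.

By a \emph{tree} we mean a plane tree with one distinguished edge, whose vertices are coloured black and white so that neighbours differ. The \emph{value} of a tree with $\ell$ edges and $b$ black vertices is
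\begin{equation}\label{value}
c^{\ell-b}\,T^{-b}\sum\ \prod_{\text{black}}B_{s_1s_2}B_{s_2s_3}\cdots B_{s_ds_1}\prod_{\text{white}}\ntr(\Sg_{s_1}\cdots\Sg_{s_d}).
\end{equation}
The sum is over all ways of labelling the edges by column indices, and $s_1,\dots,s_d$ are the labels around the vertex in cyclic order. Let $\mu_{\ell,N}$ be the total value of the trees with $\ell$ edges. There are at most $4^\ell$ such trees and $\bB$ has bounded absolute row sums, so $|\mu_{\ell,N}|\le C^\ell$. Here and below $C$ denotes a constant.

\section{Some Useful Lemmas}
The first lemma combines the Lindeberg replacement method (Chatterjee, 2006) with the usual Wick expansion (Nica and Speicher, 2006).

\begin{lemma}\label{mom}
The ESD of (\ref{form}) converges a.s.\ to a compactly supported law $F$ if and only if $\mu_{\ell,N}\to m_\ell(F)$ for every $\ell\ge1$. The same holds along subsequences.
\end{lemma}

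\pf Fix $z\in\CC^+$ and regard $h=\ntr(\bM_N(\tau)-z\bI)^{-1}$ as a function of the array $\mathbf Z=(\ep_{it})$. Changing one column changes $h$ by $O(1/N)$, by the rank inequality. Hence $h-\rE h\to0$ a.s.\ by McDiarmid's inequality.

Choose $\eta_N\to0$ so slowly that (b) holds with $\eta=\eta_N$. Let $\hat{\mathbf Z}$ be obtained by truncating the entries at $\eta_N\sqrt N$ and centring them. In the Frobenius norm, $\rE\|\mathbf Z-\hat{\mathbf Z}\|_F^2=o(N^2)$, and the resolvent identity gives
$$|h(\mathbf Z)-h(\hat{\mathbf Z})|\le CN^{-2}\|\mathbf Z-\hat{\mathbf Z}\|_F(\|\mathbf Z\|_F+\|\hat{\mathbf Z}\|_F).$$
So $\rE h(\mathbf Z)-\rE h(\hat{\mathbf Z})\to0$. The same is true for a jointly Gaussian pair $(\mathbf G,\hat{\mathbf G})$ whose real and imaginary parts have the covariances of $(\mathbf Z,\hat{\mathbf Z})$.

Now replace the entries of $\hat{\mathbf Z}$ by those of $\hat{\mathbf G}$ one at a time. As a function of the $(i,t)$ entry $x$, the matrix is
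$$\bM_0+T^{-1}(x\mathbf u\mathbf r^*+\bar x\mathbf r\mathbf u^*+|x|^2B_{tt}\mathbf u\mathbf u^*),$$
where $\mathbf u$ is the $i$-th column of $\Sg_t^{1/2}$ and $\mathbf r=\sum_sB_{st}\mathbf y_s$ is evaluated at $x=0$. The third derivatives of $h$ in $\Re x,\Im x$ are therefore at most $CN^{-5/2}(1+(\|\mathbf r\|+|x|)/\sqrt N)^3$. The vector $\mathbf r$ is independent of this entry, and $\rE\|\mathbf r\|^4=O(N^2)$. Since the first two moments match, Taylor's formula bounds the total change in $\rE h$ by $CN^2\cdot N^{-5/2}(\eta_N\sqrt N+1)\to0$. We may thus assume that the entries are Gaussian.

Arrange the $2\ell$ letters $\bY,\bY^*$ of $\tr(\bY\bB\bY^*)^\ell$ as the sides of a polygon, with a black corner at each $\bB$ and white corners elsewhere. A Wick pairing glues the sides in pairs, respecting colours, and gives a connected graph with $\ell$ edges. Each black vertex contributes a cyclic product of entries of $\bB$, with absolute sum $O(N)$ over its labels. Each white vertex contributes the trace of a product of bounded matrices, which is $O(N)$. After division by $NT^\ell$, only graphs with $\ell+1$ vertices survive, and these are trees. The boundary walk crosses each edge of a tree once in each direction, so every $\bY$ is paired with a $\bY^*$. Hence $\rE\,\ntr\bM_N(\tau)^\ell=\mu_{\ell,N}+o(1)$. As each moment is bounded in $N$, the expected ESD converges to $F$ exactly when its moments do.\done

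The next lemma is a form of the $S$-transform product rule.

\begin{lemma}\label{transform}
Let $\Sg_t=\Sg$ with $\tr\Sg=N$, and suppose that $F^{\Sg}\to G$ and $F^{\bB}\to H\ne\delta_0$. Let $\nu$ be the law of $x^2$ under $H$. Then $(P_\tau)$ holds if and only if $H$ is symmetric and, for small $w\neq0$,
\begin{equation}\label{key}
V_\nu(w)\,V_G(w/c)^2=Q(w):=\frac{(1+c/w)^2(1+1/w)^2}{1+2/w}.
\end{equation}
In that case
\begin{equation}\label{var}
\mathrm{Var}(G)=\frac c2\Big(\frac32-\frac{m_4(H)}{m_2(H)^2}\Big).
\end{equation}
\end{lemma}

\pf After multiplication by $c$, (\ref{value}) tends to $\prod_{\rm black}m_d(H)\prod_{\rm white}c\,m_d(G)$, where $d$ is the degree of the vertex. Let $\mu_\ell=\lim\mu_{\ell,N}$ and $w(x)=c\sum_{\ell\ge1}\mu_\ell x^\ell$. Cutting the distinguished edge leaves a branch with a white root and a branch with a black root. Their generating functions, each multiplied by $x$, satisfy
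$$u_1=cx\sum_{d\ge1}m_d(G)u_2^{d-1},\qquad u_2=x\sum_{d\ge1}m_d(H)u_1^{d-1},\qquad u_1u_2=xw .$$
All these series converge near zero. Therefore $u_1=cx+O(x^2)$ and
\begin{equation}\label{sub}
w=\sum_{d\ge1}m_d(H)u_1^d=c\sum_{d\ge1}m_d(G)u_2^d .
\end{equation}
In particular $w$ is not constant. For $F_c$ the corresponding series is $-c-czm(z)$ with $z=1/x$, and (\ref{law}) reads
$$x^2(c+w)^2(1+w)^2=w(2+w),\qquad\text{that is,}\qquad(xw)^{-2}=Q(w).$$
This equation has a unique analytic solution with $w(0)=0$, and that solution is even.

If $w$ is even, then $u_2$ is even by (\ref{sub}), and $u_1=xw/u_2$ is odd. By (\ref{sub}) again, $H$ is symmetric. For symmetric $H$, (\ref{sub}) gives $V_\nu(w)V_G(w/c)^2=(u_1u_2)^{-2}=(xw)^{-2}$. The equivalence now follows from Lemma \ref{mom}. Finally,
$$\mu_2=c\,m_2(H),\qquad\mu_4=c^3m_4(H)+2c^2m_2(H)^2m_2(G).$$
Comparing these with $m_2(F_c)=c/2$ and $m_4(F_c)=3c^3/8+c^2/2$ gives (\ref{var}).\done

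The last lemma contains a converse of the arcsine lemma of Bai and Wang (2015). For model (V) we use ideas from the theory of Jacobi matrices (Craig and Simon, 1983; Simon, 2009). For model (MA) we use monodromy, as is customary in moment problems for Laurent polynomials (Pakovich, Pech and Zvonkin, 2011).

\begin{lemma}\label{arcsine}
In models (V) and (MA), no subsequential limit $H$ of $F^{\bB}$ has an atom. Moreover, $F^{\bB}\to H_0$ if and only if $T^{-1}\sum_t(\sigma_t\sigma_{t+\tau}-1)^2\to0$ in model (V), and if and only if $f\equiv1$ in model (MA).
\end{lemma}

\pf \emph{Model (V).} Grouping the indices modulo $\tau$ splits $\bB$ into $\tau$ tridiagonal blocks, with zero diagonal and off-diagonal entries at least $\delta=1/(2K^2)$. Let $\mathbf J$ be such a block, of order $r$, and let $z\in\CC^+$. The corner entry of its resolvent gives
$$\delta^{r-1}/|\det(\mathbf J-z\bI)|\le|(\mathbf J-z\bI)^{-1}_{1r}|\le1/\Im z .$$
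Thus $\int\log|x-z|\,dH(x)\ge\log\delta$ on $\CC^+$. As $H$ has compact support, this excludes atoms.

Put $a_t=\sigma_t\sigma_{t+\tau}$. If $T^{-1}\sum(a_t-1)^2\to0$, then $F^{\bB}\to H_0$ by the Hoffman--Wielandt inequality. Conversely, let $F^{\bB}\to H_0$. After deleting fewer than $2\tau$ final rows and columns, we may assume that $2\tau$ divides $n$, so that $\bC$ is invertible. By Ostrowski's theorem, the ordered eigenvalues satisfy $\lambda_j(\bB)=\vartheta_j\lambda_j(\bC)$ with $K^{-2}\le\vartheta_j\le K^2$. Both quantile functions tend to that of $H_0$, which vanishes at only one point. Bounded convergence gives $n^{-1}\sum\log\vartheta_j\to0$. Taking determinants, $\prod\vartheta_j=\prod\sigma_t^2$, and so $T^{-1}\sum\log a_t\to0$. The second moment gives $T^{-1}\sum a_t^2\to1$. We conclude by averaging the inequality $(a_t-1)^2\le a_t^2-1-2\log a_t$.

\emph{Model (MA).} By Szeg\H o's theorem, $H$ is the law of $g(\omega)$ for uniform $\omega$. It has no atoms, and it equals $H_0$ if $f\equiv1$. Suppose that $H=H_0$, and write $g(\omega)=P(e^{i\omega})$, where $P(u)=P(1/u)$ is a Laurent polynomial of degree $d$. For large $z$, the equation $P(u)=z$ has $d$ large roots of order $|z|^{1/d}$ and $d$ small roots of order $|z|^{-1/d}$. Since $\int\log|z-x|\,dH_0(x)=\log|(z+\sqrt{z^2-1})/2|$, Jensen's formula yields
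$$\prod_{\text{large}}u_j(z)=\text{const}\cdot(z+\sqrt{z^2-1}).$$
Continue this identity around a loop that avoids $\pm1$ and the critical values of $P$. If the square root changes sign, the product of the continued roots has order $1/z$ at infinity, so all of them are small. Hence a loop that returns a large root to itself preserves the square root.

It follows that $\sqrt{P(u)^2-1}$ is single-valued off a finite set. It is locally bounded on $\CC\setminus\{0\}$ and has polynomial growth at $0$ and $\infty$, so it is a Laurent polynomial $P_1$. From $(P+P_1)(P-P_1)=1$ we see that $P+P_1$ is a monomial. As $g$ is even, $g(\omega)=\pm\cos d\omega$. The zeros of $g$ are simple and $f\ge0$, so $f$ has no zeros. Thus $\cos d\omega$ and $\cos\tau\omega$ have the same zeros, which gives $d=\tau$ and $f\equiv1$.\done

\section{Derivation of the Threshold}
\subsection{The case $c\ge1/2$}

\begin{lemma}\label{above}
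Let $c\ge1/2$, and let $\nu$ and $G\ne\delta_0$ be compactly supported laws on $[0,\infty)$ that satisfy (\ref{key}). If $\nu$ has no atoms, then $G$ is a point mass.
\end{lemma}

\pf For $\mu\in\{\nu,G\}$ and $\zeta\in\CC^+$ we have $\Im W_\mu(\zeta)<0$. Put $X=x/(\zeta-x)$ and
$$\kappa_\mu(\zeta)=|W_\mu(\zeta)|^2\Big/\int|X|^2d\mu\ \in(0,1].$$
Integrating the identity $|X|^2+\bar X=\zeta x/|\zeta-x|^2$ shows that
\begin{equation}\label{arg}
\arg\zeta=\arg\big(1+\kappa_\mu(\zeta)/W_\mu(\zeta)\big).
\end{equation}
We also have
\begin{equation}\label{atom}
\limsup\kappa_\mu(\zeta)\le\max_x\mu(\{x\})\qquad\text{as }|W_\mu(\zeta)|\to\infty .
\end{equation}
Indeed, along a subsequence $\zeta$ tends to a real point $x_0$. For any open interval $I$ containing $x_0$, the Cauchy--Schwarz inequality gives $|W_\mu(\zeta)|\le(\mu(I)\int|X|^2d\mu)^{1/2}+O(1)$, and we let $I$ shrink.

The functions $W_\nu$ and $cW_G$ have at most countably many critical values on $\CC^+$. Choose $\gamma\in(0,\pi/2)$ so that the ray $w=te^{-i\gamma}$, $t>0$, contains none of them. For small $t$, the points $\zeta(t)=V_\nu(w)$ and $\xi(t)=V_G(w/c)$ lie in $\CC^+$. Let $(0,t_*)$ be the largest interval to which both functions extend real-analytically with values in $\CC^+$. On this interval,
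\begin{equation}\label{path}
W_\nu(\zeta)=cW_G(\xi)=w,\qquad\zeta\xi^2=Q(w).
\end{equation}
For fixed $t$, the function
$$A(s)=\arg(1+s/w)=\int_0^s\frac{t\sin\gamma}{|w+x|^2}\,dx,\qquad s\ge0,$$
is increasing and strictly concave, with values in $[0,\gamma)$. Take arguments in (\ref{path}) and use (\ref{arg}) to obtain
\begin{equation}\label{angles}
A(\kappa_\nu(\zeta))+2A(c\,\kappa_G(\xi))=\arg\zeta+2\arg\xi=2A(c)+2A(1)-A(2).
\end{equation}
No multiple of $2\pi$ appears, since both sides are continuous and tend to $3\gamma$ as $t\to0$. Because $\kappa_\nu,\kappa_G\le1$, it follows that
$$\arg\zeta\ge2A(1)-A(2)>0,\qquad2\arg\xi\ge2A(c)+A(1)-A(2)\ge2A(1)-A(2)>0 .$$
Here we used $2A(c)\ge2A(1/2)\ge A(1)$. This is the only step that needs $c\ge1/2$.

Suppose that $t_*<\infty$. As $t\uparrow t_*$, both $\zeta$ and $\xi$ stay bounded, because $W_\mu(\infty)=0$. They stay away from zero, because $\zeta\xi^2=Q(w)$ does. Their arguments stay in a compact subset of $(0,\gamma]$. So $(\zeta,\xi)$ has a limit point in $\CC^+\times\CC^+$. By the choice of $\gamma$, the functions $W_\nu$ and $cW_G$ are locally invertible there. The local inverses agree with $\zeta(t),\xi(t)$ on an open interval of $t$ close to $t_*$, and hence continue them beyond $t_*$. This contradiction shows that $t_*=\infty$.

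As $t\to\infty$, we have $tA(s)\to s\sin\gamma$ uniformly for bounded $s$. Thus (\ref{angles}) gives
$$\kappa_\nu(\zeta)+2c\,\kappa_G(\xi)\to2c .$$
By (\ref{atom}), $\kappa_\nu(\zeta)\to0$. Therefore $\kappa_G(\xi)\to1$, and (\ref{atom}) shows that $G$ has an atom of mass one.\done

\pf[ of Theorem \ref{rigid}] The pair $(G,H)=(\delta_1,H_0)$ satisfies (\ref{key}), by Theorem \ref{known} and Lemma \ref{transform}. Sufficiency then follows from Lemmas \ref{transform} and \ref{arcsine}.

Now assume $(P_\tau)$, and take any subsequence along which $F^{\Sg}\to G$ and $F^{\bB}\to H$. By the same two lemmas, $H$ is symmetric and has no atoms, and (\ref{key}) holds. Lemma \ref{above} gives $G=\delta_1$. Then (\ref{key}) determines $V_\nu$, and hence $H=H_0$. So $v_N\to0$ and $F^{\bB}\to H_0$ along the whole sequence, and Lemma \ref{arcsine} finishes the proof.\done

\subsection{The case $c<1/2$}
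We first solve (\ref{key}) for $G$ whenever $H$ is close to $\frac12(\delta_{-1}+\delta_1)$.

\begin{lemma}\label{below}
Let $c<1/2$, and let $\nu_L$ be laws supported in $[0,1+o(1)]$ that tend weakly to $\delta_1$ as $L\to\infty$. For all large $L$, there is a law $G_L$ with compact support in $(0,\infty)$ such that $(\nu_L,G_L)$ satisfies (\ref{key}).
\end{lemma}

\pf \emph{Step 1: the candidate for $V_{G_L}$.} Uniformly on compact subsets of $\Omega=\CC\setminus(-\infty,-1]$,
$$W_{\nu_L}(1+1/w)=\int\frac{xw}{1+(1-x)w}\,d\nu_L(x)\to w .$$
By Rouch\'e's theorem, near any given compact subset of $\Omega$ and for large $L$, this function has an analytic inverse $\chi_L$, which tends uniformly to the identity. Also $\chi_L(0)=0$. Thus
$$\rho_L(w)=\frac{1+1/\chi_L(w)}{1+1/w}$$
has a removable singularity at zero, is real for real $w$, and tends to $1$ uniformly on compact subsets of $\Omega$. Near zero, $V_{\nu_L}(w)=(1+1/w)\rho_L(w)$.

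Put $\alpha_1=1-c$ and $\alpha_2=1-c/2$. The substitution $y=1+c/w$ maps $\Omega$ onto the complement of $[\alpha_1,1]$ in the Riemann sphere. Define
$$\Psi(y)=\frac y{\sqrt2}\exp\Big(\frac12\int_{\alpha_1}^{\alpha_2}\frac{dx}{y-x}\Big),\qquad\Psi_L(y)=\Psi(y)\,\rho_L(w)^{-1/2}.$$
Then $\Psi(y)^2=y^2(y-\alpha_1)/(2(y-\alpha_2))=Q(w)/(1+1/w)$. It therefore suffices to find $G_L$ such that
\begin{equation}\label{goal}
W_{G_L}(\Psi_L(y))=1/(y-1)\qquad\text{for large }|y| .
\end{equation}

\emph{Step 2: a contour around $[\alpha_1,1]$.} For $r>0$ and $0<\theta<\pi$, the argument of $\Psi(re^{i\theta})$ lies in $(-\pi/2,\pi)$, and
$$J(r,\theta):=\frac{\arg\Psi(re^{i\theta})}{\sin\theta}=\frac\theta{\sin\theta}-\frac12\int_{\alpha_1}^{\alpha_2}\frac{r\,dx}{r^2+x^2-2rx\cos\theta}$$
is increasing in $\theta$. Its limit as $\theta\downarrow0$ is $-\infty$ for $r\in[\alpha_1,\alpha_2]$, and otherwise equals
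\begin{equation}\label{der}
\frac{r\Psi'(r)}{\Psi(r)}=1-\frac{cr}{4(r-\alpha_1)(r-\alpha_2)} .
\end{equation}
In both cases the limit is negative when $4(r-\alpha_1)(r-\alpha_2)-cr<0$. This convex quadratic is negative at $r=\alpha_1$. At $r=1$ it equals $c(2c-1)$, which is negative because $c<1/2$. Hence it is negative on an interval $[r_1,r_2]$ with $0<r_1<\alpha_1$ and $r_2>1$.

By continuity in $r$, monotonicity in $\theta$ and compactness, there is $\theta_0\in(0,\pi/2)$ such that $J<0$ on $[r_1,r_2]\times(0,\theta_0]$. Let
$$R=\{re^{i\theta}:r_1\le r\le r_2,\ |\theta|\le\theta_0\},\qquad\mathcal U=\CC^+\setminus R .$$
The interior of $R$ contains $[\alpha_1,1]$. The ratio $\Im\Psi(y)/\Im y$ is negative on $\partial R\cap\CC^+$, and has the negative limits $\Psi'(r_1),\Psi'(r_2)$ at the two ends. Formula (\ref{der}), which is also valid for $r<0$, shows that $\Psi'$ is bounded below by a positive constant on $(-\infty,0]$. Now $\Psi_L/\Psi\to1$ uniformly near the closure of the exterior of $R$, including infinity. By Cauchy's estimates, for large $L$,
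\begin{equation}\label{signs}
\Im\Psi_L\le0\ \text{ on }\partial\mathcal U,\qquad\Psi_L'>0\ \text{ on }(-\infty,0].
\end{equation}
Moreover, $\Psi_L(0)=0$, and $\Psi_L(y)/y$ has a positive limit at infinity.

\emph{Step 3: inversion.} Fix $\xi\in\CC^+$, and apply the argument principle to $\Psi_L-\xi$ on the intersection of $\mathcal U$ with a large disc. Along $\partial\mathcal U$ this function stays in the lower half-plane, and its argument increases by $\pi+o(1)$. Along the large semicircle the argument also increases by $\pi+o(1)$. So $\Psi_L(y)=\xi$ has exactly one solution $y(\xi)$ in $\mathcal U$. It is simple, and hence analytic in $\xi$.

The function $W(\xi)=1/(y(\xi)-1)$ is bounded on $\CC^+$ and has negative imaginary part. By uniqueness, $y(\xi)$ agrees with the local inverses of $\Psi_L$ at infinity and, by (\ref{signs}), at each point of $(-\infty,0]$. Thus $W$ extends analytically across these points with real values on the real axis, and $W(\infty)=0$, $W(0)=-1$. The Nevanlinna representation gives $W(\xi)=\int(\xi-x)^{-1}d\lambda(x)$, where $\lambda$ is a positive measure with compact support in $(0,\infty)$ and $\int x^{-1}d\lambda(x)=1$. The law $dG_L(x)=x^{-1}d\lambda(x)$ has $W_{G_L}=W$, and so satisfies (\ref{goal}).\done

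\pf[ of Theorem \ref{example}] For model (V), let $h_j$ be the sequence of period $2L+1$ given by
$$h_{2j}=\frac{L+1}2-j\quad(0\le j\le L),\qquad h_{2j-1}=-h_{2j}\quad(1\le j\le L),$$
and put $\sigma_t=\sqrt2\,L^{-h_{\lfloor t/\tau\rfloor}}$. In each tridiagonal block of $\bB$, the off-diagonal entries repeat the pattern
$$L^{-1},1,\ L^{-1},1,\ \dots,\ L^{-1},1,\ L^{-1}$$
of length $2L+1$. By periodicity the moments of $F^{\bB}$ converge, and the odd ones vanish. So $F^{\bB}$ has a symmetric limit $H_L$. Erasing the entries $L^{-1}$ changes $\bB$ by at most $2/L$ in operator norm. In each period it leaves $L$ blocks with eigenvalues $\pm1$ and one zero eigenvalue.

For model (MA), put
$$f(\omega)=\sum_{j=0}^L\binom{2j}j4^{-j}\sin^{2j}\tau\omega .$$
This is a positive even trigonometric polynomial, so the Fej\'er--Riesz theorem provides real coefficients $\varphi_j$. It increases to $1/|\cos\tau\omega|$ as $L\to\infty$. Hence $|g|\le1$ and $|g|\to1$ almost everywhere. The law $H_L$ of $g$ is symmetric, because $g(\omega+\pi/\tau)=-g(\omega)$.

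In both cases the law $\nu_L$ of $x^2$ under $H_L$ satisfies the hypotheses of Lemma \ref{below}. Fix a large $L$ and let $a=m_1(G_L)$. Dilating $G_L$ by $1/a$ and $H_L$ by $a$ preserves (\ref{key}). The second dilation amounts to multiplying the $\sigma_t$, or the $\varphi_j$, by $\sqrt a$. Take $\Sg$ diagonal, with entries the quantiles of $G_L$, normalized to have trace $N$. Then $(P_\tau)$ holds by Lemma \ref{transform}. Since $m_4(H_L)/m_2(H_L)^2\to1$, (\ref{var}) gives $\lim v_N>c/4-\delta$ if $L$ is large enough.

For the converse, take a subsequence along which $v_N$ tends to its upper limit, $F^{\Sg}\to G$ and $F^{\bB}\to H$. As $H$ has no atoms, $m_4(H)>m_2(H)^2$. So (\ref{var}) gives $\mathrm{Var}(G)<c/4$.\done

\section{Derivation of the Two-Lag Criterion}
We now prove Theorem \ref{two}, so $\bB=\bC$. Put $\beta_t=\ntr\Sg_t\in[K^{-1},K]$ and $\bm\Delta=\mathrm{diag}(\beta_t)$, taking $\Sg_t=\bI$ wherever it is not defined. Write $\av{\cdot}$ for the average over $1\le t\le T$. For bounded sequences it is invariant under fixed shifts, up to $o(1)$. At a given lag, define
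$$\bS_d=\frac1T\sum_t[\bC(\bm\Delta\bC)^{d-1}]_{tt}\,\Sg_t,\qquad b_d=\ntr\bS_d=\frac1T\tr(\bm\Delta\bC)^d .$$

Call a black vertex \emph{terminal} if all but at most one of its neighbours are leaves. Every tree has one. In (\ref{value}), sum over the labels at a terminal vertex of degree $d$, using one factor $1/T$. This inserts $\bS_d$ into the trace at the remaining neighbour. Consequently, if
\begin{equation}\label{prune}
\|\bS_d-m_d(H_0)\bI\|_2\to0,
\end{equation}
then the vertex and its $d-1$ leaves can be replaced by the factor $m_d(H_0)$, with error $o(1)$. This is the same factor as for white noise.

Under (iii), the coefficients $[\bC(\bm\Delta\bC)^{d-1}]_{tt}$ tend to $m_d(H_0)$ in mean square over $t$. So (\ref{prune}) holds for every $d$ and every lag. Removing terminal vertices one after another, we find that each tree has the same limiting value as for white noise. Lemma \ref{mom} gives (ii), which contains (i). It remains to deduce (iii) from (i).

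\emph{Step 1: the second and fourth moments.} A tree with a black vertex of odd degree has value zero. Hence $\mu_{2,N}=cb_2$ and $\mu_{4,N}=c^3b_4+2c^2\,\ntr\bS_2^2$. By Lemma \ref{mom}, at both lags $\tau$ and $2\tau$,
\begin{equation}\label{four}
b_2\to\tfrac12,\qquad c\big(b_4-\tfrac38\big)+2\big\|\bS_2-\tfrac12\bI\big\|_2^2\to0 .
\end{equation}
From now on, a numerical subscript $j$ stands for the time $t+j\tau$. Counting closed walks gives, for $j=1,2$ and up to $o(1)$,
$$2b_2(j\tau)=\av{\beta_0\beta_j},\qquad8b_4(j\tau)=\av{\beta_0^2\beta_j^2+2\beta_{-j}\beta_0^2\beta_j}.$$
Put
$$x_j=\beta_{j-1}\beta_j+\beta_j\beta_{j+1}+\beta_{j-1}\beta_{j+1}-3,\qquad u=\beta_2-\beta_{-1},\qquad v=\beta_1-\beta_{-2}.$$
Then $\av{x_0}\to0$ by (\ref{four}). Expanding $(x_0+3)^2$ and shifting indices, we get
\begin{equation}\label{expand}
16b_4(\tau)+8b_4(2\tau)=9+\av{x_0^2-2\beta_0^2uv}+o(1).
\end{equation}

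\emph{Step 2: a lower bound for (\ref{expand}).} We have $x_1-x_{-1}=(\beta_0+\beta_1)u+(\beta_0+\beta_{-1})v$. Squaring gives the identity
\begin{align*}
(x_1-x_{-1})^2={}&2\beta_0uv\,(2\beta_0+\beta_2+\beta_{-2})+\beta_0^2(u-v)^2\\
&+(\beta_1u+\beta_{-1}v)^2+2\beta_0(\beta_{-2}u^2+\beta_2v^2).
\end{align*}
Together with the Cauchy--Schwarz inequality, this yields
$$\frac{\beta_0\,x_1^2}{\beta_0+\beta_2}+\frac{\beta_0\,x_{-1}^2}{\beta_0+\beta_{-2}}\ge\frac{\beta_0(x_1-x_{-1})^2}{2\beta_0+\beta_2+\beta_{-2}}\ge2\beta_0^2uv+\frac{u^2}{2K^4}.$$
After the second term on the left is shifted by $2\tau$, the two weights add up to one. The left side therefore has average $\av{x_0^2}+o(1)$, and
$$16b_4(\tau)+8b_4(2\tau)\ge9+\av{u^2}/(2K^4)+o(1).$$
On the other hand, (\ref{four}) gives $\limsup b_4\le3/8$ at both lags. Hence $\av{u^2}\to0$ and $b_4\to3/8$. Returning to (\ref{four}) and (\ref{expand}), we also obtain
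\begin{equation}\label{equal}
\big\|\bS_2-\tfrac12\bI\big\|_2\to0,\qquad\av{x_0^2}\to0 .
\end{equation}

\emph{Step 3: the sixth moment.} So far $\beta_t$ is only known to be nearly $3\tau$-periodic. Work at lag $\tau$. Apart from the star, a tree with six edges and even black degrees has black degrees $(4,2)$ or $(2,2,2)$. By (\ref{equal}) its black vertices of degree two can be removed, and $b_4\to3/8$. So each such tree has the same limiting value as for white noise. By Lemma \ref{mom} the star does too, that is, $b_6\to5/16$. With $a_j=\beta_j\beta_{j+1}$, counting closed walks gives
\begin{align*}
64b_6&=\av{2a_0^3+6a_0^2a_1+6a_0a_1^2+6a_0a_1a_2}+o(1)\\
&=\av{\tfrac23(a_0+a_1+a_2)^3+2a_0a_1a_2}+o(1).
\end{align*}
The second line uses shifts and $\av{(\beta_3-\beta_0)^2}\to0$. The latter fact and (\ref{equal}) also show that $a_0+a_1+a_2\to3$ in mean square. Therefore $\av{a_0a_1a_2}\to1$, and the average of
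$$(\beta_3-\beta_0)^2+x_1^2+\Big[\Big(\frac{a_0+a_1+a_2}3\Big)^3-a_0a_1a_2\Big]$$
tends to zero. This is a continuous function of $(\beta_0,\dots,\beta_3)\in[K^{-1},K]^4$. By the inequality of arithmetic and geometric means, it is non-negative and vanishes only at $(1,1,1,1)$. By compactness, $\av{(\beta_0-1)^2}\to0$. Then $\bS_2-\frac12\av{\Sg_t}\to0$ in operator norm, and (\ref{equal}) gives $\|\av{\Sg_t}-\bI\|_2\to0$. These two limits are (iii).\done

\end{document}
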